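\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\States}{\mathsf{States}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\avg}[2]{\langle #1,\,#2\rangle}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Equilibria under Imprecise Deviations in Concurrent Games\\
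with Borel Objectives of Finite Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiplayer stochastic concurrent games on finite graphs, in which
strategies see the states but not the actions. Nash equilibria may fail to
exist in such games, but Bouyer, Markey and Stan showed that with terminal
rewards there is always an equilibrium under imprecise deviations. We extend
their theorem to all Borel reward functions that have finitely many values and
finite index (finitely many residuals). This covers every $\omega$-regular
objective and every prefix-independent Borel objective. The equilibria are
exact and subgame-perfect. They come from a result on ordinary equilibria: for
the same rewards, a subgame-perfect Nash equilibrium exists whenever the
actions affect the transition probabilities but not their supports. For
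bounded Borel rewards of finite index with infinitely many values, both results
hold up to an arbitrarily small error, which cannot be removed in general.
\end{abstract}

\section{Introduction}

Concurrent games on graphs model systems whose components act simultaneously
and pursue their own goals. The components often see the state of the system
without seeing what the others did. Think of three clients sharing a server. In
each round every client may send a request, and only the total load is
published. The clients' goals concern the long run: one may want the average
load to stay in some interval, another may want overloads to have frequency
zero. When the load departs from what was agreed, the published data need not
reveal who is responsible. The usual way of sustaining an agreement, which is
to punish the client who broke it, is then unavailable.

A Nash equilibrium~\cite{Nash50} is a strategy profile from which no player
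gains by deviating alone. In concurrent games it need not exist, even when
rewards are only paid at terminal states, and its existence is
undecidable~\cite{BMS14}. Bouyer, Markey and Stan~\cite{BMS16} therefore
introduced \emph{equilibria under $\epsilon$-imprecise deviations}, in which a
deviation counts only if it stays profitable however its probabilities are
perturbed by at most~$\epsilon$. Their main theorem states that such equilibria
exist, for every $\epsilon>0$, in all finite games with terminal rewards and
hidden actions.

In this paper we replace terminal rewards with arbitrary Borel reward functions
that have finitely many values and \emph{finite index}. Finite index is the
Myhill--Nerode condition: finite prefixes fall into finitely many classes
according to their effect on the reward. It holds for $\omega$-regular
objectives and for prefix-independent objectives of any Borel complexity. We
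prove the following for finite arenas, any number of players, and hidden
actions.
\begin{itemize}
\item With these rewards, for every $\epsilon>0$, some profile is an
  equilibrium under $\epsilon$-imprecise deviations after every history
  (Theorem~\ref{thm:main}).
\item With the same rewards, an exact subgame-perfect Nash equilibrium exists
  if the supports of the transitions do not depend on the actions
  (Theorem~\ref{thm:nash}).
\item For uniform limits of these rewards, both statements hold up to any
  positive error in the payoffs (Corollary~\ref{cor:approx}). This includes
  all bounded prefix-independent Borel rewards, and for those the error is
  unavoidable in general (Proposition~\ref{prop:range}).
\end{itemize}

The proof in~\cite{BMS16} forces the players to leave cycles with positive
probability. The game then terminates, payoffs become continuous, and a
fixed-point theorem yields a stationary equilibrium. For our rewards, forced
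randomisation only brings the play to a bottom strongly connected component,
where the reward is still to be decided. Payoffs remain discontinuous there,
and equilibria may require infinite memory. Our main contribution is an
equilibrium for such a component that never has to identify a deviator. We
find one reward vector~$w$ and, for each player~$i$, a set~$Z_i$ of reward
vectors containing all those she strictly prefers to~$w$, such that she can
keep the outcome in~$Z_i$ while her opponents can keep it out
of~$Z_i\setminus\{w\}$. If both sides succeed, the outcome is~$w$, whichever
player~$i$ was singled out. Suspecting an innocent player therefore costs
nothing, and the equilibrium suspects the players in turn.

\smallskip\noindent\textbf{Related work.}
The existence results we know for general Borel rewards assume that actions are
public. In that setting, approximate Nash equilibria were obtained for repeated
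games with tail-measurable payoffs~\cite{AFPS21} and for two-player stochastic
games with prefix-independent payoffs~\cite{FS22a}. Chatterjee and
Lurie~\cite{CL26} treat prefix-independent payoffs in weakly communicating
multiplayer games, where the state may be hidden, and their approximate
equilibria remain so after every history of positive probability. A recent
preprint of Yin~\cite{Yin26} establishes approximate Nash equilibria for all
bounded Borel payoffs. These constructions punish a deviator, who is recognised
either directly or by a statistical test on the actions~\cite{AGHSS}. Yin's
class of rewards is larger than ours. On the other hand, our theorems need no
observation of actions, hold after every history, and have no error in the
payoffs when there are finitely many values. Nor do we impose identifiability
conditions on the transitions, as is done in folk theorems under imperfect
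public monitoring~\cite{FLM94}. To our knowledge, even approximate Nash
equilibria were not known to exist under the assumptions of
Theorem~\ref{thm:nash}.

Exact Nash equilibria are known for turn-based stochastic games with
prefix-independent objectives~\cite{UW11}, and for irreducible games with mean
payoffs, where stationary strategies suffice~\cite{Sobel71,Fed78}.

Several of our tools are borrowed. Forcing the players to tremble is Selten's
idea~\cite{Selten75}. The certificates of Section~\ref{sec:cert} come from
Martin's proof of Blackwell determinacy~\cite{Martin98}, which was adapted to
stochastic and multiplayer games in~\cite{MS98,AFPS22,FS22b}.
Lemma~\ref{lem:meet} is a version of~\cite[Theorem~4.1]{AFPS22}. The greedy
deletion in Lemma~\ref{lem:pivot} is the one used to derive Nash equilibria
from determinacy in two-player games~\cite{Gurvich75,GN24,LeRoux14}. Restarting
a strategy until it succeeds is a standard device in zero-sum games with
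prefix-independent objectives; see~\cite{Cha07,BBL23} for that theory. What we
add is the use of a single vector~$w$ for all the players, together with the
two nested rotations of Section~\ref{sec:rec} that enforce it.

\section{Definitions}

We use the model of~\cite{BMS16}, with more general reward functions.

\subsection{Concurrent games}

We write $\Dist(A)$ for the set of probability distributions on a finite
set~$A$.

\begin{definition}
An \emph{arena} $\calA=\langle\States,\Agt,\Act,(\Allow_i)_{i\in\Agt},\Tab\rangle$
consists of
\begin{itemize}
\item finite non-empty sets $\States$ of states, $\Agt=\{1,\dots,n\}$ of
  players, and $\Act$ of actions;
\item a non-empty set $\Allow_i(s)\subseteq\Act$ for each player~$i$ and
  state~$s$;
\item a distribution $\Tab(s,a)\in\Dist(\States)$ for each state~$s$ and each
  $a\in\prod_i\Allow_i(s)$.
\end{itemize}
Let $\Succ(s)$ be the union over~$a$ of the supports of $\Tab(s,a)$. The arena
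has \emph{fixed support} if every $\Tab(s,a)$ has support $\Succ(s)$.
\end{definition}

The \emph{graph} of the arena has an edge from~$s$ to each state of $\Succ(s)$.
Its finite non-empty paths are \emph{histories} and its infinite paths are
\emph{runs}. For a history $h=s_0\dots s_t$ we put $|h|=t$ and $\last(h)=s_t$.

Let $X_i(s)=\Dist(\Allow_i(s))$. A \emph{move} at~$s$ is an element~$x$ of
$X(s)=\prod_iX_i(s)$, and $x[i/y]$ is~$x$ with its $i$-th component replaced
by~$y$. The players randomise independently, which gives a distribution
$\Tab(s,x)$ that is affine in each component of~$x$. For a real function~$f$
defined on $\Succ(s)$, we write
\[
  \avg{f}{x}_s=\sum_{s'\in\Succ(s)}\Tab(s,x)(s')\,f(s').
\]

\begin{definition}
A \emph{reward function} is a bounded Borel function
$\psi\colon\States^\omega\to\R$. Its \emph{residual} by a word $u\in\States^*$
is the function $\psi^u\colon\rho\mapsto\psi(u\rho)$. We say that~$\psi$
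\begin{itemize}
\item is \emph{prefix-independent} if $\psi^u=\psi$ for all~$u$;
\item has \emph{finite index} if it has finitely many distinct residuals;
\item has \emph{finite type} if it has finite index and takes finitely many
  values.
\end{itemize}
A \emph{game} $\calG=\langle\calA,\phi\rangle$ is an arena with a tuple
$\phi=(\phi_i)_{i\in\Agt}$ of reward functions.
\end{definition}

\begin{example}\label{ex:type}
The following reward functions have finite type.
\begin{enumerate}
\item Terminal rewards, which pay $\nu(s)$ if the sequence eventually stays in
  a sink state~$s$, and~$0$ otherwise. They are prefix-independent.
\item The indicator of an $\omega$-regular set. Its residual by~$u$ is
  determined by the state that a deterministic Muller automaton for the set
  reaches on~$u$.
\item The indicator of a prefix-independent Borel set, for instance any Borel
  condition on the upper and lower limit frequencies of the states.
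\item Any real function of finitely many reward functions of finite type, such
  as a weighted sum or a lexicographic ranking of the objectives above.
\end{enumerate}
\end{example}

\subsection{Strategies and outcomes}

\begin{definition}
A \emph{strategy} of player~$i$ maps each history~$h$ to some
$\sigma_i(h)\in X_i(\last(h))$. A \emph{profile} is a tuple
$\sigma=(\sigma_i)_{i\in\Agt}$ of strategies.
\end{definition}

A strategy is \emph{stationary} if $\sigma_i(h)$ depends only on $\last(h)$. It
has \emph{finite memory} if $\sigma_i(h)$ depends only on the state that some
finite automaton reaches on~$h$. We write $\sigma[i/\sigma'_i]$ for the profile
in which player~$i$ deviates to~$\sigma'_i$.

For a profile~$\sigma$ and a history~$h$, let $\pr^\sigma_h$ be the law of the
run that begins with~$h$ and then continues according to~$\sigma$: after a
history~$g$ extending~$h$, the next state is drawn from
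$\Tab(\last(g),\sigma(g))$. This is defined whether or not $\sigma$ would
produce~$h$. The corresponding expectation is $\Esp^\sigma_h$.

\begin{remark}
Histories do not record actions. Games with public actions, or with finitely
many public signals about them, are a special case: it suffices to store the
last actions or the last signal in the state.
\end{remark}

\subsection{Nash equilibria and imprecise deviations}

The distance between two strategies of player~$i$ is
$d(\sigma_i,\sigma'_i)=\sup_h\max_a|\sigma_i(h)(a)-\sigma'_i(h)(a)|$.

\begin{definition}\label{def:eq}
Let $\sigma$ be a profile, $h$ a history, and $\epsilon>0$. Then $\sigma$ is a
\emph{Nash equilibrium} from~$h$ if
\[
  \forall i\ \forall\sigma'_i\qquad
  \Esp^{\sigma[i/\sigma'_i]}_h(\phi_i)\le\Esp^\sigma_h(\phi_i).
\]
It is an \emph{equilibrium under $\epsilon$-imprecise deviations} from~$h$ if
\[
  \forall i\ \forall\sigma'_i\ \exists\sigma''_i\qquad
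  d(\sigma'_i,\sigma''_i)\le\epsilon\quad\text{and}\quad
  \Esp^{\sigma[i/\sigma''_i]}_h(\phi_i)\le\Esp^\sigma_h(\phi_i).
\]
An equilibrium of either kind is \emph{subgame-perfect} if it is one from every
history. Equilibria \emph{with error~$\delta$} are defined by replacing
$\Esp^\sigma_h(\phi_i)$ with $\Esp^\sigma_h(\phi_i)+\delta$.
\end{definition}

The notion of~\cite{BMS16} is the second one, with no error and with $h$ a
single state. Unless an error is mentioned, our equilibria have none.

\section{Existence of equilibria for rewards of finite type}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\calG$ be a game whose reward functions have finite type. For every
$\epsilon>0$, $\calG$ has a subgame-perfect equilibrium under
$\epsilon$-imprecise deviations.
\end{theorem}

We derive it from a statement about Nash equilibria.

\begin{theorem}\label{thm:nash}
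Let $\calG$ be a game whose reward functions have finite type and whose arena
has fixed support. Then $\calG$ has a subgame-perfect Nash equilibrium.
\end{theorem}

\subsection{Restricting to fixed support and prefix-independent rewards}

For $0<\eta\le1$ and $y\in X_i(s)$, let $y^\eta$ be the mixture of~$y$, with
weight $1-\eta$, and of the uniform distribution on $\Allow_i(s)$, with
weight~$\eta$. We apply this operation componentwise to moves, strategies and
profiles. Let $\calG^\eta$ be the game~$\calG$ with transitions
$\Tab^\eta(s,a)=\Tab(s,a^\eta)$, where actions are seen as Dirac distributions.
It has fixed support and the same graph as~$\calG$.

\begin{lemma}\label{lem:tremble}
If $\sigma$ is a Nash equilibrium of $\calG^\eta$ from~$h$ and
$\eta\le\epsilon$, then $\sigma^\eta$ is an equilibrium of~$\calG$ under
$\epsilon$-imprecise deviations from~$h$.
\end{lemma}

\begin{proof}
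The map $y\mapsto y^\eta$ is affine, so $\Tab^\eta(s,x)=\Tab(s,x^\eta)$ for
every move~$x$. Hence any profile~$\tau$ induces in $\calG^\eta$ the same law
as $\tau^\eta$ does in~$\calG$. Given $\sigma'_i$, put
$\sigma''_i=(\sigma'_i)^\eta$. Then $d(\sigma'_i,\sigma''_i)\le\eta$ and
$\sigma^\eta[i/\sigma''_i]=(\sigma[i/\sigma'_i])^\eta$. The required inequality
is therefore the Nash inequality for $\sigma'_i$ in~$\calG^\eta$.
\end{proof}

\begin{lemma}\label{lem:product}
If Theorem~\ref{thm:nash} holds when all reward functions are also
prefix-independent, then it holds in general.
\end{lemma}

\begin{proof}
Let $Q$ be the finite set of residuals of the vector-valued function~$\phi$.
Consider the arena with states $Q\times\States$ in which $(q,s)$ has the same
actions as~$s$, and $a$ leads from $(q,s)$ to $(q^s,s')$ with probability
$\Tab(s,a)(s')$. It has fixed support. Give a run
$(q_0,s_0)(q_1,s_1)\dots$ the reward vector $q_0(s_0s_1\dots)$. Since
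$q_1=q_0^{s_0}$, this equals $q_1(s_1s_2\dots)$, so a run and its suffixes have
the same reward. Give any other sequence the reward of its suffixes that are
runs, or~$0$ if it has none. These reward functions are Borel and
prefix-independent, and they take finitely many values.

Projection on $\States$ is a bijection from the histories and runs starting in
$\{\phi\}\times\States$ to those of~$\calG$. It preserves available actions,
transition probabilities and rewards. It thus turns a subgame-perfect Nash
equilibrium of the new game into one of~$\calG$.
\end{proof}

\subsection{Certificates}\label{sec:cert}

In this subsection and the next, we fix an arbitrary arena and a state~$r$. Let
$H_r$ and $\Omega_r$ be the sets of histories and of runs starting at~$r$. The
one-step minmax value of player~$i$ for $f\colon\Succ(s)\to\R$ is
\[
  T_i(s,f)=\min_{x\in X(s)}\ \max_{y\in X_i(s)}\ \avg{f}{x[i/y]}_s .
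\]
It is non-decreasing in~$f$, it vanishes for $f=0$, and
$T_i(s,f+\gamma)=T_i(s,f)+\gamma$ for every constant~$\gamma$. For a
function~$D$ on~$H_r$, we denote by $D[h]$ the function $s'\mapsto D(hs')$ on
$\Succ(\last(h))$.

\begin{definition}
Let $i$ be a player and $E\subseteq\Omega_r$.
\begin{itemize}
\item A \emph{lower certificate} for $(i,E)$ is a function
  $D\colon H_r\to[0,1]$ such that $T_i(\last(h),D[h])\ge D(h)$ for all~$h$, and
  every run with $D>0$ on all its prefixes belongs to~$E$.
\item An \emph{upper certificate} for $(i,E)$ is a function
  $U\colon H_r\to[0,1]$ such that $T_i(\last(h),U[h])\le U(h)$ for all~$h$, and
  no run with $U<1$ on all its prefixes belongs to~$E$.
\end{itemize}
\end{definition}

Certificates are obtained from Borel determinacy.

\begin{theorem}[{\cite{Martin75}, see \cite[Theorem~20.5]{Kechris}}]\label{thm:martin}
Consider an infinite two-player game of perfect information, with arbitrary
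sets of moves, in which a legal move is always available. If the set of plays
won by the first player is Borel for the product of the discrete topologies,
then one of the players has a winning strategy.
\end{theorem}

The next lemma is Martin's argument~\cite{Martin98}. We include the proof
because our certificates must depend on the states alone.

\begin{lemma}\label{lem:cert}
Let $i$ be a player, $E\subseteq\Omega_r$ a Borel set, and $0<c<1$. Then
$(i,E)$ has a lower certificate with $D(r)=c$, or an upper certificate with
$U(r)<1$.
\end{lemma}

\begin{proof}
Two players, Prover and Refuter, build a history~$h$ together with a
\emph{claim} $v\in(0,1]$, starting from $h=r$ and $v=c$. In each round, with
$s=\last(h)$, Prover offers a function $f\colon\Succ(s)\to[0,1]$ such that
$T_i(s,f)\ge v$. Refuter answers with a state~$s'$ such that $f(s')>0$. The
history becomes $hs'$ and the claim becomes $f(s')$. The offer $f=1$ is always
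legal, and an answer always exists because $T_i(s,0)=0<v$. Prover wins if the
resulting run is in~$E$. This run depends continuously on the play, so
Theorem~\ref{thm:martin} applies.

Suppose Prover has a winning strategy. Each history is produced by at most one
finite play consistent with it. Let $D(h)$ be the claim at the end of that
play, or~$0$ if there is no such play. If $D(h)>0$, then $D[h]$ is Prover's
next offer, so $T_i(\last(h),D[h])\ge D(h)$. If $D(h)=0$, this inequality is
trivial. A run along which $D$ stays positive comes from a play won by Prover.
So $D$ is a lower certificate, and $D(r)=c$.

Suppose now that Refuter has a winning strategy, and put $\beta=(1-c)/2$. By
induction on length, we declare some histories \emph{live}, and attach to each
of them a finite play that produces it and is consistent with this strategy. We
write $v(h)$ for the final claim of that play. The history~$r$ is live, with
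the empty play. Let $h$ be live, with $s=\last(h)$ and $t=|h|$. For
$s'\in\Succ(s)$, let $F(s')$ be the set of legal offers to which Refuter
answers~$s'$ after the play attached to~$h$, and let
\[
  m(s')=\inf\{f(s')\mid f\in F(s')\},\qquad\text{with }\inf\emptyset=1 .
\]
We have
\begin{equation}\label{eq:m}
  T_i(s,m)\le v(h).
\end{equation}
Indeed, if $\gamma=T_i(s,m)-v(h)$ were positive, then $f=\max(m-\gamma,0)$
would be a legal offer. Refuter's answer~$s'$ would satisfy $f(s')>0$, whence
$m(s')\le f(s')=m(s')-\gamma$, a contradiction. Whenever $F(s')\neq\emptyset$,
we pick $f\in F(s')$ with $f(s')\le m(s')+\beta2^{-t-1}$, declare $hs'$ live,
and attach to it the play of~$h$ extended by $f$ and~$s'$.

Set $U(h)=\min(1,v(h)+\beta2^{-|h|})$ if $h$ is live, and $U(h)=1$ otherwise.
For a live~$h$ as above, $U(hs')\le m(s')+\beta2^{-t}$ for every
$s'\in\Succ(s)$, whether or not $hs'$ is live. With~\eqref{eq:m} and $U\le1$,
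this gives $T_i(s,U[h])\le U(h)$. For the other histories the inequality is
trivial. If $U<1$ along a run, then all its prefixes are live, so the run comes
from a play won by Refuter and is not in~$E$. Finally $U(r)=c+\beta<1$.
\end{proof}

\subsection{Selecting the reward vector}

We now assume that the reward functions take finitely many values. Then
$V=\phi(\Omega_r)$ is a finite subset of~$\R^n$. For $Y\subseteq V$, let $E_Y$
be the Borel set $\{\rho\in\Omega_r\mid\phi(\rho)\in Y\}$.

\begin{definition}
Player~$i$ \emph{defends} $Y\subseteq V$ if $(i,E_Y)$ has a lower certificate
with $D(r)\ge1-\frac1{2n}$.
\end{definition}

Every player defends~$V$, with the certificate $D=1$. By Lemma~\ref{lem:cert},
if player~$i$ does not defend~$Y$, then $(i,E_Y)$ has an upper certificate with
$U(r)<1$.

\begin{lemma}\label{lem:meet}
If each player~$i$ defends a set~$Y_i$, then $\bigcap_iY_i\ne\emptyset$.
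\end{lemma}

\begin{proof}
Let $D_1,\dots,D_n$ be the corresponding certificates. Take $h\in H_r$, with
last state~$s$. By Nash's theorem~\cite{Nash50}, the finite one-shot game with
payoffs $x\mapsto\avg{D_i[h]}{x}_s$ has an equilibrium $x\in X(s)$. For
every~$i$,
\[
  \avg{D_i[h]}{x}_s=\max_{y\in X_i(s)}\avg{D_i[h]}{x[i/y]}_s
  \ge T_i(s,D_i[h])\ge D_i(h).
\]
Summing over~$i$, we find $s'\in\Succ(s)$ with
$\sum_iD_i(hs')\ge\sum_iD_i(h)$. Repeating this from~$r$ gives a run~$\rho$
along which $\sum_iD_i\ge n-\frac12$. Each $D_i$ is at most~$1$, so each is at
least~$\frac12$ along~$\rho$. Hence $\phi(\rho)\in Y_i$ for all~$i$.
\end{proof}

\begin{lemma}\label{lem:pivot}
There are a vector $w\in V$ and sets $Z_1,\dots,Z_n\subseteq V$ such that, for
every player~$i$:
\begin{enumerate}
\item[(a)] $Z_i$ contains every $v\in V$ with $v_i>w_i$;
\item[(b)] player~$i$ defends $Z_i$;
\item[(c)] player~$i$ does not defend $Z_i\setminus\{w\}$.
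\end{enumerate}
\end{lemma}

\begin{proof}
For each player~$i$ separately, start from $Y=V$ and go through the vectors
$v\in V$ in non-decreasing order of~$v_i$. Delete~$v$ from~$Y$ if player~$i$
defends $Y\setminus\{v\}$, and keep it otherwise. She defends the current set
at every stage, and in particular the final set~$Y_i$.

By Lemma~\ref{lem:meet}, there is $w\in\bigcap_iY_i$. Let $Z_i$ be the current
set of player~$i$ at the moment when $w$ is considered. The vectors with
$v_i>w_i$ have not been considered yet, which gives~(a). We have already
noted~(b). Property~(c) holds because $w$ was kept.
\end{proof}

\subsection{Games with a recurrent state}\label{sec:rec}

A state~$r$ is \emph{recurrent} if, for every profile~$\sigma$ and every
history~$h$, it is visited infinitely often $\pr^\sigma_h$-almost surely. The
following proposition is the key step of the proof. It does not require fixed
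support.

\begin{proposition}\label{prop:rec}
Let $\calG$ be a game with a recurrent state, whose reward functions are
prefix-independent and take finitely many values. There are $w\in\R^n$ and a
profile~$\sigma$ such that, for every history~$h$, player~$k$ and
strategy~$\sigma'_k$,
\[
  \pr^\sigma_h(\phi=w)=1\qquad\text{and}\qquad
  \pr^{\sigma[k/\sigma'_k]}_h(\phi_k\le w_k)=1 .
\]
In particular, $\sigma$ is a subgame-perfect Nash equilibrium.
\end{proposition}

We may assume $n\ge2$, by adding if necessary a player with a single action and
reward~$0$. Let $r$ be a recurrent state, and take $w$ and the sets~$Z_i$ from
Lemma~\ref{lem:pivot}. For each~$i$, fix a lower certificate~$D_i$ for
$(i,E_{Z_i})$ with $D_i(r)>0$, and an upper certificate~$U_i$ for
$(i,E_{Z_i\setminus\{w\}})$ with $U_i(r)<1$. Put
\[
  p=\max_i\,\max\bigl(U_i(r),\,1-D_i(r)\bigr)<1 .
\]

\paragraph{Local choices.}
Let $i$ be a player and let $g\in H_r$ end in~$s$. By the definition of an
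upper certificate, there is a move $x\in X(s)$ such that
\begin{equation}\label{eq:outer}
  \avg{U_i[g]}{x[i/y]}_s\le U_i(g)\qquad\text{for all }y\in X_i(s).
\end{equation}
Next, let $j\ne i$, let $g'\in H_r$ end in~$s$, and let $x\in X(s)$ be any
move. Freezing the players other than $i$ and~$j$ at~$x$ leaves a matrix game
between these two. By von Neumann's minimax theorem,
\[
  \max_{y\in X_i(s)}\min_{z\in X_j(s)}\avg{D_i[g']}{x[i/y][j/z]}_s
  =\min_{z\in X_j(s)}\max_{y\in X_i(s)}\avg{D_i[g']}{x[i/y][j/z]}_s
  \ge T_i(s,D_i[g']).
\]
So there is $y\in X_i(s)$ such that
\begin{equation}\label{eq:inner}
  \avg{D_i[g']}{x[i/y][j/z]}_s\ge D_i(g')\qquad\text{for all }z\in X_j(s).
\end{equation}
We fix such choices of $x$ and~$y$ once and for all. Note that $y$ depends
on~$j$: it protects player~$i$ against one opponent only. This is why the
profile below rotates~$j$ as well as~$i$.

\paragraph{The profile.}
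While reading the states $s_0s_1\dots$, the players maintain a
\emph{suspect}~$i$, a \emph{rival} $j\ne i$, an \emph{outer test} and an
\emph{inner test}. Each test is either idle, or running since some date at
which the state was~$r$. Initially $i=1$, $j=2$, and both tests are idle. At
date~$t$, the following steps are performed in order.
\begin{enumerate}
\item If the outer test is running since date~$a$ and $U_i(s_a\dots s_t)=1$, it
  \emph{fails}. Both tests become idle. The suspect is replaced by the next
  player in the cyclic order of $\Agt$, and the rival by the player following
  the new suspect.
\item If the inner test is still running, since date~$b$, and
  $D_i(s_b\dots s_t)=0$, it \emph{fails} and becomes idle. The rival is
  replaced by the next player in the cyclic order of $\Agt\setminus\{i\}$.
\item If $s_t=r$, each idle test is started at date~$t$.
\item If the outer test is idle, the players use an arbitrary fixed move
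  at~$s_t$. If it is running since date~$a$, let $x$ be given
  by~\eqref{eq:outer} for $g=s_a\dots s_t$. Every player other than~$i$ plays
  her component of~$x$. So does player~$i$ if the inner test is idle. If the
  inner test is running since date~$b$, player~$i$ plays instead the
  distribution~$y$ given by~\eqref{eq:inner} for $x$, $j$ and
  $g'=s_b\dots s_t$.
\end{enumerate}
All of this depends only on the sequence of states, so it defines a
profile~$\sigma$ on all histories.

We regard each start as the beginning of a new test. An outer test ends only by
failing, and the suspect does not change while it runs. An inner test runs only
while an outer test does. It ends by failing or by being interrupted in step~1,
and neither the suspect nor the rival changes while it runs. We say that an
outer test \emph{examines} its suspect, and that an inner test \emph{examines}
its rival.

\begin{lemma}\label{lem:tests}
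Let $h$ be a history, $k$ a player and $\sigma'_k$ a strategy. The following
holds $\pr^{\sigma[k/\sigma'_k]}_h$-almost surely. Some outer test runs
forever, and if its suspect is not~$k$, then some inner test also runs forever.
\end{lemma}

\begin{proof}
We first show that a test which examines~$k$ and starts at a date $a\ge|h|$
fails with probability at most~$p$, conditionally on the history up to
date~$a$.

For an outer test, the suspect is~$k$, and all the other players follow the
move~$x$ of~\eqref{eq:outer}. Whatever $k$ plays, the process
$U_k(s_a\dots s_t)$, stopped when the test ends, is a non-negative
supermartingale. The test fails only if this process reaches~$1$, which has
probability at most $U_k(r)\le p$.

For an inner test, the rival is~$k$ and the suspect is some $i\neq k$. The move
actually played has the form $x[i/y][k/z]$, with $y$ as in~\eqref{eq:inner}. So
$1-D_i(s_a\dots s_t)$, stopped when the test ends, is a non-negative
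supermartingale. The test fails only if this process reaches~$1$, which has
probability at most $1-D_i(r)\le p$.

Now fix a kind of test, outer or inner, and a date $N\ge|h|$. Consider the
tests of that kind which examine~$k$ and start at date~$N$ or later. Each has
ended by the time the next one starts. By induction on~$\ell$, the probability
that the first $\ell$ of them exist and fail is at most~$p^\ell$. So, with
probability~$1$, it is not the case that there are infinitely many of them and
they all fail. We consider a run for which this holds for both kinds and
all~$N$, and which visits~$r$ infinitely often. Almost every run is of this
form.

Since $r$ is visited infinitely often, every test that ends is followed by
another of the same kind. If no outer test ran forever, there would be
infinitely many outer tests and all of them would fail. As the suspect rotates
through $\Agt$, infinitely many would examine~$k$, which is excluded. So some
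outer test runs forever, from a date~$a$ and with a suspect~$i$.

Assume $i\ne k$. No inner test is interrupted after date~$a$. If none ran
forever, infinitely many would start after date~$a$ and all of those would
fail. As the rival rotates through $\Agt\setminus\{i\}$, infinitely many of
them would examine~$k$. This is excluded too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Let $\rho$ be a run on which an outer test with suspect~$i$ runs forever.
Then $U_i<1$ along the suffix of~$\rho$ at which this test starts, so the
reward vector of that suffix is in~$V$ but not in $Z_i\setminus\{w\}$. By
prefix-independence,
\begin{equation}\label{eq:notin}
  \phi(\rho)\in V\setminus(Z_i\setminus\{w\}).
\end{equation}
By Lemma~\ref{lem:pivot}(a), this implies $\phi_i(\rho)\le w_i$. If an inner
test also runs forever, its suspect is the same player~$i$, and $D_i>0$ along
the suffix at which it starts. Then $\phi(\rho)\in Z_i$, and~\eqref{eq:notin}
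forces $\phi(\rho)=w$.

Suppose that player~$k$ uses $\sigma'_k$ after~$h$. By Lemma~\ref{lem:tests},
almost surely either the last suspect is~$k$, in which case $\phi_k\le w_k$, or
both tests run forever, in which case $\phi=w$. This proves the second
equality.

Under $\sigma$ itself, Lemma~\ref{lem:tests} applies with $k=1$ and with $k=2$,
taking $\sigma'_k=\sigma_k$. On each run, at least one of these two players is
not the last suspect. So almost surely both tests run forever, and $\phi=w$.
\end{proof}

\subsection{Existence of equilibria in arbitrary arenas}

It remains to handle the transient part of the graph. We do so by the usual
fixed-point argument, as in~\cite{Fink64,BMS16}. Kakutani's
theorem~\cite{Kakutani41} states that a correspondence from a non-empty compact
convex subset of a Euclidean space to itself has a fixed point if its graph is
closed and its values are non-empty and convex.

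\begin{proof}[Proof of Theorem~\ref{thm:nash}]
By Lemma~\ref{lem:product}, we may assume that the rewards are
prefix-independent. As the arena is finite and has fixed support, there is
$\kappa>0$ such that each edge has probability at least~$\kappa$ under every
move. Let $B$ be the union of the bottom strongly connected components of the
graph. Under any profile and after any history, $B$ is reached within
$|\States|$ steps with probability at least $\kappa^{|\States|}$. It is
therefore reached almost surely.

Each bottom component~$C$ is an arena in its own right, and by the same
argument all its states are recurrent in it. Proposition~\ref{prop:rec} gives a
vector~$w^C$ and a profile~$\sigma^C$ for the game restricted to~$C$.

Let $M$ bound all the $|\phi_i|$. Let $K$ be the set of pairs $(x,u)$, where
$x$ assigns a move $x(s)\in X(s)$ to each $s\notin B$, and
$u\colon\States\to[-M,M]^n$ equals $w^C$ on each bottom component~$C$. This set
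is non-empty, compact and convex. Associate with $(x,u)$ the set of all
$(x',u')\in K$ such that, for all $s\notin B$ and all~$i$,
\[
  x'_i(s)\in\operatorname*{argmax}_{y\in X_i(s)}\avg{u_i}{x(s)[i/y]}_s
  \qquad\text{and}\qquad u'_i(s)=\avg{u_i}{x(s)}_s .
\]
The expressions involved are continuous, and the first is affine in~$y$. So
Kakutani's theorem applies, and a fixed point $(x,u)$ satisfies
\begin{equation}\label{eq:fix}
  u_i(s)=\avg{u_i}{x(s)}_s=\max_{y\in X_i(s)}\avg{u_i}{x(s)[i/y]}_s
  \qquad(s\notin B,\ i\in\Agt).
\end{equation}

Let $\sigma$ play $x(s)$ at every state $s\notin B$. Once the run has entered a
bottom component~$C$, let $\sigma$ follow~$\sigma^C$, applied to the part of
the history that lies in~$C$. By Proposition~\ref{prop:rec} and
prefix-independence, $\sigma$ is a Nash equilibrium from every history ending
in~$B$.

Let $h$ end outside~$B$, and let player~$k$ use a strategy~$\sigma'_k$. The
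date~$\tau$ at which the run enters~$B$ is almost surely finite. By
Proposition~\ref{prop:rec} and prefix-independence, $\phi_k\le u_k(s_\tau)$
almost surely. By~\eqref{eq:fix}, the process $u_k(s_{\min(t,\tau)})$, for
$t\ge|h|$, is a bounded supermartingale. Hence
\[
  \Esp^{\sigma[k/\sigma'_k]}_h(\phi_k)
  \le\Esp^{\sigma[k/\sigma'_k]}_h\bigl(u_k(s_\tau)\bigr)\le u_k(\last(h)).
\]
When $\sigma'_k=\sigma_k$, we have $\phi_k=u_k(s_\tau)$ almost surely and the
process is a martingale, so both inequalities are equalities. Thus $\sigma$ is
a Nash equilibrium from~$h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\min(\epsilon,1)$. By Theorem~\ref{thm:nash}, $\calG^\eta$ has a
subgame-perfect Nash equilibrium. The games $\calG$ and $\calG^\eta$ have the
same histories, and Lemma~\ref{lem:tremble} applies to each of them.
\end{proof}

\section{Memory requirements and more general rewards}

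For terminal rewards, the equilibria of~\cite{BMS16} are stationary. Our
construction retains this, and the tests are not needed in that case.

\begin{corollary}
If each reward function depends only on the set of states visited infinitely
often, as terminal rewards do, then the equilibria of Theorems~\ref{thm:main}
and~\ref{thm:nash} can be chosen stationary.
\end{corollary}

\begin{proof}
These rewards are prefix-independent, so Lemma~\ref{lem:product} is not used.
In a bottom component~$C$ of an arena with fixed support, the set of states
visited infinitely often is almost surely~$C$, under every profile. Any
stationary profile can thus serve as~$\sigma^C$ in the proof of
Theorem~\ref{thm:nash}. Finally, the map $\sigma\mapsto\sigma^\eta$ preserves
stationarity.
\end{proof}

In general, memory is necessary. Let $\calA_0$ be the one-player arena with
states $0$ and~$1$ in which, at both states, action $b\in\{0,1\}$ leads to
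state~$b$. For a run $s_0s_1\dots$, put $m_t=(s_1+\dots+s_t)/t$. We will use
the strong law of large numbers for martingales: a martingale $(M_t)$ with
bounded increments satisfies $M_t/t\to0$ almost surely.

\begin{proposition}
On $\calA_0$, let the reward be $1$ if $(m_t)$ does not converge, and $0$
otherwise. This reward has finite type. For $\epsilon<\frac12$, no
finite-memory strategy is an equilibrium under $\epsilon$-imprecise deviations
from either state.
\end{proposition}

\begin{proof}
The reward is Borel and prefix-independent. A finite-memory strategy induces a
finite Markov chain, so $(m_t)$ converges almost surely and the payoff is~$0$.
Consider the deviation that plays $\ell\bmod2$ at all dates~$t$ with
$\ell!\le t<(\ell+1)!$. Under any strategy within distance~$\epsilon$ of it,
the conditional probability of moving to state~$1$ is at least $1-\epsilon$
when $\ell$ is odd, and at most~$\epsilon$ when $\ell$ is even. By the strong
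law, almost surely $\limsup m_t\ge1-\epsilon>\epsilon\ge\liminf m_t$. All these
strategies have payoff~$1$.
\end{proof}

We turn to rewards with infinitely many values.

\begin{corollary}\label{cor:approx}
Suppose that each reward function of~$\calG$ is a uniform limit of reward
functions of finite type, and let $\epsilon,\delta>0$. Then $\calG$ has a
subgame-perfect equilibrium under $\epsilon$-imprecise deviations with
error~$\delta$. If its arena has fixed support, it has a subgame-perfect Nash
equilibrium with error~$\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:nash} to rewards of finite
type that are uniformly within $\delta/2$ of the given ones. Each expectation
in Definition~\ref{def:eq} changes by at most $\delta/2$.
\end{proof}

The corollary covers every bounded Borel function of finite index, because
rounding its values to a grid does not increase the number of residuals. In
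particular it covers all bounded prefix-independent Borel functions, such as
mean payoffs. It covers continuous functions, such as discounted sums, because
they are uniform limits of functions of a finite prefix. By
Example~\ref{ex:type}(4) and uniform continuity, it also covers any continuous
function of finitely many such quantities.

The error cannot be removed. Discontinuous functions of a mean payoff are a
familiar obstacle to exact Nash equilibria, and imprecision does not help,
because a deviator can correct its effects as she goes.

\begin{proposition}\label{prop:range}
On $\calA_0$, let the reward be $\limsup m_t$ if this number is less than
$\frac12$, and $0$ otherwise. This reward is prefix-independent. For
$\epsilon<\frac12$, there is no equilibrium under $\epsilon$-imprecise
deviations from either state.
\end{proposition}

\begin{proof}
The reward is everywhere less than~$\frac12$, so any given strategy has a
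payoff $v<\frac12$. Choose $\theta$ with $\max(v,\epsilon)<\theta<\frac12$, and
put $Y_t=\sum_{\ell=1}^t(s_\ell-\theta)$. Consider the deviation that plays~$1$
when $Y_t<0$ and plays~$0$ otherwise, and take any strategy within
distance~$\epsilon$ of it. Since $\epsilon<\theta<1-\epsilon$, the conditional
expectation~$e_t$ of $Y_{t+1}-Y_t$ is positive when $Y_t<0$ and negative when
$Y_t\ge0$. The process $M_t=Y_t-\sum_{\ell<t}e_\ell$ is a martingale with
bounded increments.

Given~$t$, let $a$ be the least date such that $Y_a,\dots,Y_t$ are all negative
or all non-negative. Then $|Y_a|\le1$, and the signs of $e_a,\dots,e_{t-1}$
give
\[
  |Y_t|\le1+|M_t-M_a|\le1+2\max_{\ell\le t}|M_\ell| .
\]
By the strong law, $Y_t/t\to0$, that is $m_t\to\theta$, almost surely. So every
strategy within distance~$\epsilon$ of the deviation has payoff $\theta>v$.
\end{proof}

By Lemma~\ref{lem:tremble}, the corresponding game $\calG^\eta$ has no Nash
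equilibrium for $\eta<\frac12$. Finiteness of the set of values is thus needed
in both Theorem~\ref{thm:main} and Theorem~\ref{thm:nash}. Fixed support cannot
be dropped from Theorem~\ref{thm:nash}, since the hide-or-run game has terminal
rewards and no Nash equilibrium~\cite[Example~1]{BMS16}. The remaining
assumption of that theorem, finite index, cannot be dropped either.

\begin{proposition}\label{prop:index}
Some one-player game with fixed support and a Borel reward with values in
$\{0,1\}$ has no Nash equilibrium from any state.
\end{proposition}

\begin{proof}
Modify $\calA_0$ so that action~$b$ leads to state~$b$ with
probability~$\frac34$. At each step the player thus chooses the probability
$q\in[\frac14,\frac34]$ of moving to state~$1$. Let
$Y_t=\sum_{\ell=1}^t(2s_\ell-1)$, and call \emph{ruin} the event that $Y_t=-1$
for some~$t$. The reward is~$1$ if there is no ruin and $m_t\to\frac23$, and it
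is~$0$ otherwise.

We have $q/3+3(1-q)\ge1$, with equality only for $q=\frac34$. So the process
$3^{-Y_t-1}$, stopped at ruin, is a bounded submartingale, and it converges
almost surely. Since $Y_t$ changes by $\pm1$ at every step, the limit is the
indicator of ruin. Ruin therefore has probability at least~$\frac13$, with
equality only if $q=\frac34$ is used at every history before ruin. In that case
$m_t\to\frac34$ on almost every run without ruin, and the payoff is~$0$. Hence
every strategy has payoff less than~$\frac23$.

Now use $q=\frac34$ for $N$ steps and $q=\frac23$ afterwards. Then
$m_t\to\frac23$ almost surely. With $q=\frac23$, the probability of ruin from
height $y\ge0$ is $2^{-y-1}$. The total probability of ruin is thus at most
$\frac13+\Esp(\min(1,2^{-Y_N-1}))$, which tends to~$\frac13$ as $N\to\infty$.
So the supremum of the payoffs is~$\frac23$, and it is not attained.
\end{proof}

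\begin{remark}
Proposition~\ref{prop:index} concerns Nash equilibria only. We do not know
whether finite index can be dropped from Theorem~\ref{thm:main}.
\end{remark}

\end{document}
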